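# Limits of Layer-wise Fisher Information for Fast Convergence of Natural Gradient Descent beyond the Lazy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Karakida and Osawa showed that, in infinitely wide networks, natural gradient descent (NGD) has the same training dynamics with the exact Fisher information as with its block-diagonal, block tri-diagonal and K-FAC approximations. Their proof is confined to the lazy regime, but the algebraic identity behind it is not. We show how far the equivalence extends for continuous-time training with bounded activations. It holds for labels up to order $\sqrt M$, where $M$ is the width, and this order is optimal. Beyond it, the undamped approximate flows started from zero output break down in finite time, at every depth and on every nondegenerate dataset. For labels of full row rank, no damping restores the equivalence, while exact NGD is unaffected. We then construct two examples, a tanh network and a normalized network, each with two orthonormal inputs. Block-diagonal NGD with small damping needs time $\Omega(1/\varepsilon)$ to reach error $\varepsilon$, uniformly over large widths. Exact NGD and even the ordinary gradient flow need only $O(\log(1/\varepsilon))$. Thus, once features are learned, discarding the cross-layer blocks can slow training exponentially.

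## 1 Introduction

Natural gradient descent [1] preconditions the gradient by the Fisher information matrix (FIM). In deep networks the FIM is usually replaced by a layer-wise approximation such as K-FAC [2]. Karakida and Osawa [3] gave a common explanation for the success of these approximations. In the neural tangent kernel (NTK) limit [4, 5], they all satisfy an *isotropic condition*, so the training outputs move straight toward the labels, just as under exact NGD.

The NTK limit is lazy: the features do not change [6]. There are two reasons to expect the conclusion of [3] to hold more widely. First, at zero damping the isotropic condition holds at *every* parameter where certain Gram matrices are invertible. Second, layer-wise Gauss–Newton nearly matches full Gauss–Newton in recent language-model experiments [7]. It is therefore natural to ask whether sufficient width makes the equivalence survive feature learning.

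We show that it does not. A layer-wise approximation obtains isotropy by assigning each layer a fixed share of the change in the output. The hidden layers must supply their share even when the features have little room left to grow. With bounded features, this cannot continue indefinitely.

Section 4 turns this observation into a threshold on the label size, sharp in order, for deep networks. Section 5 shows that crossing the threshold can change the worst-case decay of the residual from $e^{-ct}$ to no better than $1/t$.

## 2 Related work

Bernacchia et al. [8] showed that a block-diagonal computation suffices for NGD in deep linear networks. Zhang et al. [9] and Cai et al. [10] proved fast convergence for shallow nonlinear networks in the lazy regime, and [3] treated deep networks and a range of approximations. Wenger et al. [11] found empirically that the required stability of the Jacobian fails at practical widths. That finding invalidates a hypothesis of these theorems but gives no lower bound.

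The closest work beyond the lazy regime is by Arbel et al. [12]. For two-layer mean-field networks, they proved that the exact Gauss–Newton flow either converges linearly or blows up, and they excluded blow-up when the last layer is initially almost optimal. Ishikawa and Karakida [13] derived feature-learning scalings for K-FAC from a one-step analysis. Zhang et al. [14] proved benefits of layer-wise preconditioning in two models of feature learning. We know of no earlier lower bound that separates layer-wise from exact NGD at arbitrarily large width when both are isotropic at initialization.

Our norm estimate is in the spirit of the balancing laws for gradient flow [15]. Two auxiliary arguments use monotonicity of the normalized margin, an idea from [16]. The plateau in Section 5 resembles integrator windup in control theory [17].

## 3 Preliminaries

### 3.1 Networks and label scale

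As in [3], consider

$$u_l=\frac{\sigma_w}{\sqrt{M_{l-1}}}W_lh_{l-1}+\sigma_bb_l,\qquad h_l=\phi(u_l),\qquad h_0=x,\qquad f=u_L, \tag{1}$$

with $L\ge2$ layers, hidden widths $M$, $C$ outputs, and independent $\mathcal N(0,1)$ parameters. There are $N$ fixed inputs, and the loss is the squared error. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. "With high probability" (w.h.p.) refers to $M\to\infty$.

The labels are $\Lambda\sqrt M\,Y$, where $Y\in\mathbb R^{N\times C}$ is fixed and $\|Y\|=1$. The setting of [3] is $\Lambda\asymp M^{-1/2}$. A constant $\Lambda$ is equivalent to labels of order one with the mean-field output factor $1/M$.

Let $F\in\mathbb R^{N\times C}$ be the training outputs divided by $\sqrt M$, and let $\theta$ be the parameters divided by $\sqrt M$. This rescaling leaves the Jacobian $J=(J_1,\dots,J_L)$ unchanged. Put $R=\Lambda Y-F$ and $\Theta_l=J_lJ_l^\top$. Let $H_l$ have rows $(\sigma_wh_l(x_n)^\top/\sqrt{M_l},\,\sigma_b)$, and put $H=H_{L-1}$. Then

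$$F=Ha,$$

where the *readout* $a$ is the last-layer block of $\theta$. The *centered initialization* replaces $a_0$ by $a_0-H^+F_0$, so that the training outputs start at zero.

### 3.2 Exact and approximate NGD

We study the small-step limits of the algorithms. With damping $\rho\ge0$, and with $R$ vectorized where necessary, exact NGD is

$$\dot\theta=J^\top(JJ^\top+\rho I)^{-1}R. \tag{2}$$

Layer-wise NGD with shares $w_l$, where $\sum_lw_l=1$, is

$$\dot\theta_l=w_lJ_l^\top(\Theta_l+\rho I)^{-1}R. \tag{3}$$

Block-diagonal (BD) NGD has $w_l=1/L$. At $\rho=0$, Eq. (3) contains the layer-wise class of [3]: an invertible layer-coupling matrix $\Sigma$ gives shares proportional to $\Sigma^{-1}1_L$. The tri-diagonal case has $w_L=0$ for $L=3k$ and $w_L=1/(k+1)$ for $L=3k+1$.

For K-FAC, let $D_l$ have rows $\partial f_k(x_n)/\partial u_l$, and set $\hat R_{(n,k),m}=R_{nk}\mathbf 1_{n=m}$. The hidden layers follow

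$$\dot\theta_l=\tfrac1L D_l^\top(D_lD_l^\top+\rho I)^{-1}\hat R\,(H_{l-1}H_{l-1}^\top+\rho I)^{-1}H_{l-1}, \tag{4}$$

and the readout follows (3) with $w_L=1/L$. Damping the scalar output factor as well only reduces the readout coefficient, which the proof of Theorem 4.1 allows.

At $\rho=0$, each flow is defined on the maximal interval on which the matrices it inverts are nonsingular. On that interval all of them satisfy

$$R_t=e^{-t}R_0. \tag{5}$$

This is the isotropic dynamics of [3].

**Assumption 1.** The activation $\phi$ is twice continuously differentiable, and $\phi,\phi',\phi''$ are bounded.

**Assumption 2.** For some $\lambda_0>0$, w.h.p. at initialization, $HH^\top$ and the Gram matrices inverted by the method have all eigenvalues at least $\lambda_0$.

Assumption 2 is the nondegeneracy used in [3, Lemmas B.1–B.3]. Assumption 1 gives $\|H\|_2\le B$ at all parameters, with $B$ independent of $M$.

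### 3.3 Overview of the obstruction

Put $s_t=1-e^{-t}$. From zero output, (5) reads $F_t=s_t\Lambda Y$. The residual is then a multiple of $Ha$, and the readout equation becomes

$$\frac{da}{d\log s}=w_L\,H^\top(HH^\top)^{-1}Ha.$$

The matrix multiplying $a$ is $w_L$ times an orthogonal projection. Hence $\|a\|$ grows at most like $s^{w_L}$, while $\|F\|$ grows like $s$. The features would have to grow like $s^{1-w_L}$, which bounded features cannot do.

## 4 Layer-wise Fisher information in deep networks

When $Y$ has rank $N$, we measure the relative deviation from the isotropic trajectory by

$$\Delta_t=\frac{Y^+(F_t-s_t\Lambda Y)}{s_t\Lambda}.$$

This case includes a single sample, as well as one-hot labels of distinct classes.

**Theorem 4.1.** *Under Assumptions 1 and 2, consider K-FAC or layer-wise NGD with $0\le w_L<1$. Fix $0<\gamma<1-w_L$. There are constants $c>0$ and $\Lambda_0\ge1$, independent of $M$ and $\rho$, such that the following hold w.h.p.*

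1. *If $\Lambda\le c$, the undamped flow exists for all time and satisfies (5).*
2. *If $\Lambda\ge\Lambda_0$, the undamped flow from the centered initialization ceases to exist by time $\Lambda_0/\Lambda$. Its loss never falls below $e^{-2\Lambda_0/\Lambda}$ times the initial loss.*
3. *If $\Lambda\ge\Lambda_0$ and $\operatorname{rank}Y=N$, then for every $\rho>0$,*
$$\max_{c/\Lambda\,\le\, t\,\le\,\Lambda_0/\Lambda}\|\Delta_t\|_2>\gamma .$$

*Parts 1 and 3 hold for both the Gaussian and the centered initialization.*

For these flows, the equivalence of [3] thus extends from labels of order one to labels of order $\sqrt M$, and no further. In the setting of part 3, exact NGD has no such threshold.

**Proposition 4.2.** *Under Assumptions 1 and 2, let $\operatorname{rank}Y=N$ and fix any $\Lambda\ge1$. W.h.p., undamped exact NGD exists for all time and satisfies (5). For all $\rho$ below a constant independent of $M$, exact NGD satisfies*
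$$\max_{c/\Lambda\le t\le1}\|\Delta_t\|_2\le K_\Lambda\,(\rho+M^{-1/2}\log M).$$

The proofs are in Section A.

**Remark on sharpness.** For BD-NGD and K-FAC, part 3 gives relative deviations arbitrarily close to $1-1/L$. This constant cannot be increased for BD-NGD (Section A.4). The condition $w_L<1$ cannot be dropped, since training only the readout satisfies (5) for all labels.

## 5 Exponential slowdown of block-diagonal NGD

Theorem 4.1 leaves open the possibility that a little damping limits the loss of speed to a constant factor. The following examples exclude it.

Take the inputs $e_1,e_2\in\mathbb R^2$, one output, and the rescaled labels

$$(\bar y+\varepsilon,\ \bar y-\varepsilon).$$

We use two networks with $L=2$ and parameters $\theta=(W,v)/\sqrt M$.

- **Normalized network.** $F(x)=v^\top Wx/(\sqrt M\|Wx\|)$, with independent $\mathcal N(0,1)$ entries. This is a linear layer followed by RMS normalization and a mean-field readout.
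- **Tanh network.** $F(x)=M^{-1}v^\top\tanh(Wx)$, with independent uniform signs $v_i=\pm1$ and $W_{in}=\pm\sigma$. Here $\sigma>0$ is a sufficiently small fixed constant.

In both cases the limiting initial layer kernels are positive definite and do not depend on $\varepsilon$.

**Theorem 5.1.** *Consider either of the following settings.*

*(a) The normalized network, any fixed shares $w_1,w_2>0$, any $\bar y>y_*:=\sqrt{2^{1/w_1}-1}$, and the damping range $0<\rho\le c/\log(1/\varepsilon)$.*

*(b) The tanh network, BD-NGD, any $\bar y$ above a finite constant $y_*=y_*(\sigma)$, and the damping range $\varepsilon^2\le\rho\le c\varepsilon$.*

*There are $c,K>0$, independent of $M,\varepsilon,\rho$, such that for $0<\varepsilon\le c$ the following hold with probability at least $1-Ke^{-cM\varepsilon^2}$.*

1. *For every damping in the stated range, layer-wise NGD satisfies*
$$\|R_t\|\ge\varepsilon\qquad\text{for all }t\le c/\varepsilon .$$
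2. *Exact NGD with any $\rho\in[0,1]$, and the gradient flow $\dot\theta=J^\top R$, satisfy*
$$\|R_t\|\le Ke^{-ct}\qquad\text{for all }t\ge0 .$$

The proof is in Section B. For BD-NGD, the threshold in (a) is $\sqrt3$, so the labels $(2+\varepsilon,2-\varepsilon)$ suffice. This threshold is exact: for $0<\bar y<y_*$ and small $\varepsilon,\rho$, layer-wise NGD also converges at a uniform exponential rate.

Setting (a) covers the zero damping limit of [3] on a fixed dataset, and it allows any fixed ratio of layer-wise learning rates. Setting (b) uses an ordinary coordinate-wise activation. Taking $\varepsilon=\rho/c$ there gives a plateau of length $\Omega(1/\rho)$ for every small damping.

**Mechanism.** The hidden layer keeps supplying its share until both feature vectors saturate at almost the same point. This happens while both residuals are still of order one. The readout then fits the mean label, but it cannot separate the two samples. Meanwhile the preconditioner, now of size $1/\rho$, drives the features deeper into saturation. Only the remaining residual, of size $\varepsilon$, is available to reverse this motion. The factor $1/\rho$ acts in both directions and cancels, which leaves a waiting time of order at least $1/\varepsilon$.

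## 6 Conclusion and future directions

With bounded features, the equivalence between exact and layer-wise NGD ends at the feature-learning scale, however wide the network is. Beyond that scale, the block-diagonal approximation can be exponentially slower than both exact NGD and the gradient flow.

Our results concern continuous time, and the constants depend on the data and the depth. We do not treat unit-wise NGD, or unbounded activations without normalization. The $1/\varepsilon$ bound is a worst-case statement, since the labels depend on $\varepsilon$. We have not proved it for K-FAC or for Gaussian-initialized tanh networks. It would be interesting to know whether shares that adapt to saturation can remove the plateau at layer-wise cost.

## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

[2] J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

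[3] R. Karakida and K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020. arXiv:2010.00879.

[4] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[5] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

[6] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[7] N. Abreu, N. Vyas, S. Kakade and D. Morwani. The potential of second-order optimization for LLMs: A study with full Gauss-Newton. arXiv:2510.09378.

[8] A. Bernacchia, M. Lengyel and G. Hennequin. Exact natural gradient in deep linear networks and its application to the nonlinear case. *NeurIPS*, 2018.

[9] G. Zhang, J. Martens and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. *NeurIPS*, 2019.

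[10] T. Cai et al. Gram-Gauss-Newton method: Learning overparameterized neural networks for regression problems. arXiv:1905.11675.

[11] J. Wenger, F. Dangel and A. Kristiadi. On the disconnect between theory and practice of neural networks: Limits of the NTK perspective. arXiv:2310.00137.

[12] M. Arbel, R. Menegaux and P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. *NeurIPS*, 2023.

[13] S. Ishikawa and R. Karakida. On the parameterization of second-order optimization effective towards the infinite width. *ICLR*, 2024.

[14] T. T. Zhang et al. On the concurrence of layer-wise preconditioning methods and provable feature learning. arXiv:2502.01763.

[15] S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[16] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

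[17] K. J. Åström and L. Rundqwist. Integrator windup and how to avoid it. *American Control Conference*, 1989.

---

# Supplementary Materials

Unless fixed explicitly, $c$ and $K$ denote positive constants that may change between lines. They never depend on $M$, $\rho$, $\Lambda$ or $\varepsilon$.

## A Layer-wise NGD in deep networks

### A.1 Stability around the initialization

The following version of the local stability lemma of [5] covers a radius of order $\sqrt M$ in the original parameters.

**Lemma A.1.** *There is $r_0>0$ such that, w.h.p., $\|F_0\|\le M^{-1/2}\log M$ and the following hold whenever $\|\theta-\theta_0\|\le2r_0$. The matrices in Assumption 2 are at least $\lambda_0I/2$, we have $\|a\|\le K$, and $\|\dot\theta\|\le K\|R\|$ for every $\rho\ge0$.*

*Proof.* For $z\in\mathbb R^M$, put $|z|_p=(M^{-1}\sum_i|z_i|^p)^{1/p}$. W.h.p., all $\|W_l\|_2$ and $\|b_l\|$ are at most $K\sqrt M$. Given the hidden layers, $\sqrt MF_0$ is Gaussian with bounded variance. This gives the bound on $F_0$.

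Fix a sample and an output $k$, and let $g_l=\sqrt M\,\partial f_k/\partial h_l$. Then

$$g_{L-1}=\sigma_wW_{L,k}^\top,\qquad g_l=\sigma_wM^{-1/2}W_{l+1}^\top\bigl(\phi'(u_{l+1})\odot g_{l+1}\bigr).$$

At initialization, $g_l$ is the image of the Gaussian vector $W_{L,k}^\top$ under an independent matrix whose spectral norm is w.h.p. bounded. Conditionally on that matrix, $|g_l|_4$ has bounded mean and is $KM^{-1/4}$-Lipschitz in $W_{L,k}$. Gaussian concentration gives $|g_l|_4\le K$ w.h.p.

Let $\|\theta-\theta_0\|\le r\le1$, and mark initial values by a superscript $0$. Each $W_l/\sqrt M$ and $b_l/\sqrt M$ changes by at most $r$. Forward induction gives $|u_l-u_l^0|_2\le Kr$. Since $\phi'$ is bounded and Lipschitz, $|\phi'(u_l)-\phi'(u_l^0)|_4\le K\sqrt r$. By Hölder's inequality,

$$|\phi'(u_l)\odot g_l-\phi'(u_l^0)\odot g_l^0|_2\le K|g_l-g_l^0|_2+K\sqrt r .$$

Backward induction now shows that $D_l$ is bounded and changes by at most $K\sqrt r$. The same holds for $H_l$, and hence for $J_l$, whose rows are Kronecker products of rows of $D_l$ and $H_{l-1}$. A small $r_0$ therefore preserves the eigenvalue bounds.

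Finally, $\|X^\top(XX^\top+\rho I)^{-1}\|_2\le\lambda_{\min}(XX^\top)^{-1/2}$ for any $X$ of full row rank. Applying this to (2)–(4) bounds the speed. ∎

Centering moves $\theta_0$ by at most $\|F_0\|/\sqrt{\lambda_0}=o(1)$. In the ball, $\|R\|\le\Lambda+BK$. We can therefore fix a constant $c_0\in(0,1)$ such that, for $\Lambda\ge1$ and either initialization, the flow stays in the ball until

$$t_0=c_0/\Lambda .$$

The damped flows exist for all time, because their speed is at most a $\rho$-dependent multiple of $\Lambda+B\|a\|$.

### A.2 Proof of Theorem 4.1

**Lemma A.2.** *Suppose $\dot a=w'H^\top(HH^\top+\rho I)^{-1}R$ with $0\le w'\le w_L$. If $F=s\Lambda Y(I+\Delta)$ with $s>0$ and $\|\Delta\|_2\le\gamma<1$, then*

$$\|\dot a\|\le w_L\Bigl(1+\frac1{(1-\gamma)s}\Bigr)\|a\| .$$

*Proof.* We have $R=F\Xi=Ha\,\Xi$, where $\Xi=s^{-1}(I+\Delta)^{-1}-I$. Moreover, $\|H^\top(HH^\top+\rho I)^{-1}H\|_2\le1$. ∎

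*Part 1.* While the flow is in the ball, (5) bounds its total length by $K\|R_0\|\le K(\Lambda+o(1))$. This is less than $r_0$ when $\Lambda\le c_0$, after decreasing $c_0$ if necessary. The flow therefore never leaves the ball. We take $c=c_0$ in the theorem.

*Parts 2 and 3.* Put $t_1=\Lambda_0/\Lambda\le1$ and suppose the conclusion fails. Then on $[t_0,t_1]$,

$$F_t=s_t\Lambda Y(I+\Delta)\quad\text{with}\quad\|\Delta\|_2\le\gamma .$$

In part 2 this holds with $\Delta=0$, by (5). In part 3 it holds with $\Delta=\Delta_t$, because $YY^+=I$.

Let $\chi=w_L/(1-\gamma)<1$. Since

$$\int_{t_0}^{t_1}\frac{dt}{s_t}=\log\frac{e^{t_1}-1}{e^{t_0}-1}\le\log\frac{2\Lambda_0}{c_0},$$

Lemmas A.1 and A.2 give $\|a_{t_1}\|\le eK(2\Lambda_0/c_0)^\chi$. As $s_{t_1}\ge t_1/2$, we obtain

$$\frac{(1-\gamma)\Lambda_0}{2}\le\|F_{t_1}\|\le eBK\Bigl(\frac{2\Lambda_0}{c_0}\Bigr)^{\chi}.$$

This is false for a sufficiently large constant $\Lambda_0$. The loss bound in part 2 follows from (5). ∎

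### A.3 Proof of Proposition 4.2

We always have $JJ^\top\succeq HH^\top\otimes I_C$. Lemma A.1 bounds this below on $[0,t_0]$.

For $t\ge t_0$, as long as $\|\Delta_t\|_2\le1/2$, the smallest singular value of $F$ is at least $s_t\Lambda\sigma_{\min}(Y)/2\ge c$. Since $FF^\top\preceq\|a\|^2HH^\top$,

$$JJ^\top\succeq c\|a\|^{-2}I,\qquad\|\dot\theta\|\le K\|a\|\,\|R\| . \tag{S.1}$$

The error $E=F-s_t\Lambda Y$ satisfies

$$\dot E=-E-\rho(JJ^\top+\rho I)^{-1}R . \tag{S.2}$$

If $\rho=0$, then $\|\Delta_t\|_2\le K\|F_0\|<1/2$ for $t\ge t_0$, and $\int\|R\|\,dt\le\Lambda+1$. By (S.1) and Grönwall's inequality, $\theta$ stays bounded and $JJ^\top$ stays uniformly positive definite. The flow is therefore global.

If $\rho>0$, then $\|R\|$ is nonincreasing. The same argument gives $JJ^\top\succeq c_\Lambda I$ for $t\le1$, as long as $\|\Delta_t\|_2\le1/2$. Equation (S.2) then yields $\|\Delta_t\|_2\le K\|F_0\|+K_\Lambda\rho$. For small $\rho$ this is below $1/2$, so it holds on all of $[t_0,1]$. ∎

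### A.4 Sharpness of the deviation

Take BD-NGD with $N=C=1$, $Y=1$, $\Lambda\ge1$, centered initialization and small $\rho>0$. Put $d_l=\Theta_l/(\Theta_l+\rho)$. Then $\dot F=L^{-1}\sum_ld_lR$, so $0<F\le s_t\Lambda$ for $t>0$. Since $F\le\|H\|\|a\|$,

$$\frac d{dt}\log\|a\|=\frac{RF}{L(\|H\|^2+\rho)\|a\|^2}\le\frac{d_LR}{LF}\le\frac d{dt}\log F .$$

Thus $F/\|a\|$ is nondecreasing. Lemma A.1 gives $\|H\|\ge c$ up to $t_0$, and hence $F/\|a\|\ge c$ at $t_0$. Therefore $\|H\|\ge c$ and $d_L\ge1-K\rho$ at all times.

With $\omega=(1-K\rho)/L$, we get $F\ge(1-e^{-\omega t})\Lambda\ge\omega s_t\Lambda$. Hence $|\Delta_t|\le1-1/L+K\rho$ for all $t>0$.

## B Proof of Theorem 5.1

### B.1 Reduction to a width-independent system

For a quantity indexed by the two samples, write $z_\pm=(z_1\pm z_2)/2$. Thus

$$R_+=\bar y-F_+,\qquad R_-=\varepsilon-F_-,\qquad\|R\|^2=2(R_+^2+R_-^2).$$

In the normalized network, put $a=v/\sqrt M$ and $u_n=We_n/\sqrt M$. Under each flow, the velocities are linear combinations of $a,u_1,u_2$, with coefficients determined by their Gram matrix. This Gram matrix therefore solves an ODE that does not involve $M$. Its *ideal* initial value is $I_3$.

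In the tanh network, reversing all signs of one unit preserves the output and commutes with each flow. There are thus four types of unit, which start at $v=1$, $(u_1,u_2)=(\pm\sigma,\pm\sigma)$, where $u_n=W_{in}$. Units of one type stay identical. The width enters only through the four frequencies, whose *ideal* values are $1/4$.

Fix a small constant $\xi>0$. By Bernstein's inequality, with probability at least $1-Ke^{-cM\varepsilon^2}$, the initial Gram matrix or the frequencies are within $\xi\varepsilon$ of the ideal values. We work on this event. The reduced systems are smooth in the state, the frequencies, $\varepsilon$ and $\rho$ wherever the inverted matrices are nonsingular.

### B.2 Exact NGD and gradient flow

First take the ideal initialization and $\varepsilon=0$. By the symmetry exchanging the samples, $R$ is a multiple of $(1,1)$, which is an eigenvector of $JJ^\top$. The gradient flow and all flows (2) are therefore time changes of the ascent curve $\theta'=\nabla F_+$.

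This curve exists for all time, since $\|a'\|\le1$ and $\|\nabla F_+\|\le1+\|a\|$. Along it, $F_+'(0)>0$ and

$$(\|a\|^2)'=2F_+,\qquad F_+'\ge\|\nabla_aF_+\|^2\ge F_+^2/\|a\|^2 .$$

Hence $F_+/\|a\|$ is nondecreasing, and $F_+$ reaches $\bar y$ along a compact arc.

On this arc $JJ^\top\succ0$. For tanh, $\Theta_1\succ0$ because $a\ne0$. For the normalized network, let $h_n=u_n/\|u_n\|$. Then $h_-'=-F_+h_-/2$, so $h_-\ne0$. Also $h_+\ne0$, both initially and whenever $F_+>0$. Since $h_+\perp h_-$, we get $\Theta_2\succ0$.

Near the endpoint of the arc, $JJ^\top\succeq cI$. There $\|R\|$ decays at a uniform exponential rate, and the speed is at most $K\|R\|$. For small $\varepsilon$, any trajectory that comes close enough to the endpoint therefore stays in this neighborhood and converges exponentially.

The ideal trajectories come that close within a time that is uniform over $\rho\in[0,1]$. By continuous dependence, so do the actual trajectories when $\varepsilon$ is small. This proves part 2.

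### B.3 Three facts about the layer-wise flow

Rescale time so that the readout has coefficient $1$ and the hidden layer has coefficient $\beta=w_1/w_2$. For tanh, $\beta=1$. Then

$$\dot R=-\bar\Theta R,\qquad0\preceq\bar\Theta\preceq(1+\beta)I ,$$

so $\|R\|$ is nonincreasing.

The *reference solution* has the ideal initialization and $\varepsilon=\rho=0$. It satisfies $F_1=F_2=\bar y(1-e^{-(1+\beta)t})$. In each example we show that it exists until the outputs reach $y_*<\bar y$. We choose a small constant $\delta$, then a time $t_1$ shortly before the end of the reference solution, and finally the constant $c$ of the theorem. In particular, we may assume $\varepsilon,\sqrt\rho<\delta$.

**(F1)** The actual state at $t_1$ is as close as we wish to the reference state, so $F_+(t_1)<y_*$. On $[0,t_1]$ we have $\bar\Theta=(1+\beta)I+O_\delta(\rho)$, and hence

$$F_-(t_1)=\bigl(1-e^{-(1+\beta)t_1}\bigr)\varepsilon+O(\xi\varepsilon)+O_\delta(\rho).$$

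**(F2)** Let $m=\frac12e^{-(1+\beta)}(\bar y-y_*)$. On $[t_1,t_1+1]$, as long as $|F_-|\le\delta$, we have $R_1,R_2\ge m$.

Indeed, $(R_+^2+R_-^2)^{1/2}\ge2m$ and $|R_-|\le2\delta\le m/2$. By continuity, $R_+\ge3m/2$.

**(F3)** If $R_+(t_2)>0$ and $|F_-|\le\varepsilon/4$ on $[t_2,t_3]$, then $R_+,R_1,R_2\ge-3\varepsilon$ on that interval. Moreover, $\|R_t\|\ge\varepsilon$ for all $t\le t_3$.

Indeed, $R_-\in[3\varepsilon/4,5\varepsilon/4]$ on the interval, so $\|R_{t_3}\|\ge3\sqrt2\,\varepsilon/4>\varepsilon$. If $R_+$ ever vanishes, monotonicity of $\|R\|$ gives $|R_+|\le5\varepsilon/4$ afterward.

It remains to verify the hypothesis of (F3) with $t_3-t_2\ge c/\varepsilon$.

### B.4 The normalized network

The norms $\|u_n\|$ are conserved. Define

$$q_n=\|a\|^2-F_n^2,\quad q=q_1+q_2,\quad p=\|h_-\|^2,\quad\rho_n=\rho\|u_n\|^2\in[\rho/2,2\rho],\quad d_n=\frac{q_n}{q_n+\rho_n}.$$

Since $h_+\perp h_-$ and $\|h_+\|^2=1-p$, the flow is

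$$\dot h_n=\frac{\beta R_n(a-F_nh_n)}{q_n+\rho_n},\qquad\dot a=\omega_+h_++\omega_-h_-,$$

where $\omega_+=R_+/(1-p+\rho/2)$ and $\omega_-=R_-/(p+\rho/2)$. Differentiation gives

$$\dot F_-=p\,\omega_-+\tfrac\beta2(d_1R_1-d_2R_2), \tag{S.3}$$

$$\tfrac12\dot q=2pF_+\omega_++2(1-p)F_-\omega_--\beta\sum_nF_nd_nR_n . \tag{S.4}$$

**Step 1: the reference solution.** Here $q_1=q_2$, and

$$\dot F_+=(1+\beta)R_+,\qquad\dot p=-\frac{2\beta R_+F_+p}{q_1},\qquad\dot q_1=2R_+F_+\Bigl(\frac p{1-p}-\beta\Bigr).$$

Starting from $(F_+,p,q_1)=(0,\frac12,1)$, these equations integrate to

$$q_1=2p(2-2p)^{1/\beta},\qquad F_+^2=(2-2p)^{1+1/\beta}-1 .$$

Since $1+1/\beta=1/w_1$, both kernels are nonsingular for $F_+<y_*$, and $q\to0$ as $F_+\uparrow y_*$. (If $0<\bar y<y_*$, the continuity argument of Section B.2 applies to this arc for small $\varepsilon,\rho$. This proves that the threshold is exact.)

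Note that $y_*>1$. Choose $t_1$ so that, by (F1), the actual solution has $q(t_1)<\delta$ and $F_+(t_1)>(1+y_*)/2$.

We have $q_2-q_1=4F_+F_-$, so $|R_-(t_1)|\le2\delta$. Monotonicity of $\|R\|$ gives $|R_+(t)|\le R_+(t_1)+2\delta$. For small $\delta$ it follows that

$$1\le F_+\le2\bar y\qquad\text{for all }t\ge t_1 .$$

Bessel's inequality for $h_+$ and $h_-$ gives $q\ge2F_+^2\frac p{1-p}+2F_-^2\frac{1-p}p$, where the last term is omitted if $p=0$. Consequently, whenever $q\le\delta$,

$$p\le q/2,\qquad F_-^2\le pq,\qquad|F_-|\le q/4,\qquad F_n\ge1/2 . \tag{S.5}$$

**Step 2: collapse.** We work on $[t_1,t_2]$, with $t_2=t_1+1$, as long as $q\le\delta$. Put

$$D=\frac q{q+2\rho}\le d_1+d_2,\qquad\mu=\frac{\beta m}2 .$$

By (F2), the last term of (S.4) is at most $-\mu D$. The first term is at most $Kq\le3K\delta D\le\mu D/4$. Since $F_-R_-\le\varepsilon|F_-|$, the second term is at most

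$$T:=\frac{2\varepsilon|F_-|}{p+\rho/2}\le\min\Bigl\{\frac{\varepsilon q}\rho,\ \frac{2\varepsilon q}{|F_-|},\ \varepsilon\sqrt{\frac{2q}\rho}\Bigr\}. \tag{S.6}$$

These bounds follow from (S.5), using $p+\rho/2\ge\sqrt{2p\rho}$ for the third.

Let $\kappa=24/\mu$ and $q_*=\rho/(\kappa\varepsilon)^2$. Call a state *good* if $q\le q_*$ or $F_-\ge\kappa\varepsilon q$. In a good state, $T\le\mu D/4$:

- If $q\le\rho$, the first bound in (S.6) gives $T\le3\varepsilon D$.
- If $q>\rho$, then $D\ge1/3$, and one of the other two bounds gives $T\le2/\kappa=\mu/12$.

Hence good states satisfy

$$\dot q\le-\frac{\mu q}{q+2\rho}. \tag{S.7}$$

We claim that the state is good throughout $[t_1,t_2]$. Once $q\le q_*$, (S.7) keeps it so. Suppose instead that $q(t_1)>q_*$. Then $\rho<\kappa^2\varepsilon^2$. Since $1-e^{-(1+\beta)t_1}\ge1/\bar y$, (F1) gives

$$F_-(t_1)\ge\varepsilon/(2\bar y)>\kappa\varepsilon q(t_1),$$

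provided $\delta<1/(2\kappa\bar y)$.

Consider a first time at which $F_-=\kappa\varepsilon q$ while $q>q_*$. At that time $|q_2-q_1|\le8\bar y\kappa\varepsilon q\le q/2$. Thus $q_1\ge q_*/4$ and $1-d_1\le8\kappa^2\varepsilon^2$. Also $R_-\ge\varepsilon/2$. Therefore

$$d_1R_1-d_2R_2\ge2R_--(1-d_1)R_1\ge\varepsilon-K\varepsilon^2>0 .$$

By (S.3) and (S.7), $F_--\kappa\varepsilon q$ has a positive derivative at its first zero. This is impossible, and the claim follows.

In particular, $q$ stays below $\delta$. Inequality (S.7) says that $q+2\rho\log q$ decreases at rate at least $\mu$ while $q>0$. For $\delta\le\mu/2$, we obtain

$$q(t_2)\le e^{-\mu/(4\rho)} . \tag{S.8}$$

**Step 3: the plateau.** Take $\rho<\mu/(8\log(1/\varepsilon))$, so that $q(t_2)<\varepsilon$. As long as $q\le\varepsilon$, (S.5) gives $|F_-|\le\varepsilon/4$, and (F3) applies. From (S.4),

$$\tfrac12\dot q\le R_+\Gamma+T+\beta|R_-|\sum_nF_nd_n,\qquad\Gamma=\frac{2pF_+}{1-p+\rho/2}-\beta\sum_nF_nd_n .$$

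We have $\sum_nF_nd_n\le Kq/\rho$ and

$$-Kq/\rho\le\Gamma\le(3K\delta-\beta/2)D\le0 .$$

Together with $R_+\ge-3\varepsilon$ and (S.6), this gives $\dot q\le K_1\varepsilon q/\rho$ for a constant $K_1$. By (S.8),

$$q(t)\le\exp\Bigl(\frac{-\mu/4+K_1\varepsilon(t-t_2)}\rho\Bigr)\le e^{-\mu/(8\rho)}<\varepsilon$$

for $t-t_2\le\mu/(8K_1\varepsilon)$. Hence $q\le\varepsilon$ on this whole interval, and (F3) proves part 1 in setting (a). ∎

### B.5 The tanh network

Write $\langle\cdot\rangle$ for the average over units, and suppress the unit index. Put

$$h_n=\tanh u_n,\qquad\psi_n=\int_0^{u_n}\cosh^2z\,dz,\qquad k_n=\langle v^2(1-h_n^2)^2\rangle,\qquad d_n=\frac{k_n}{k_n+\rho}.$$

With $A=HH^\top=(\langle h_nh_{n'}\rangle)$, the flow is

$$\dot\psi_n=\frac{vR_n}{k_n+\rho},\qquad\dot v=\sum_nh_n\bigl[(A+\rho I)^{-1}R\bigr]_n . \tag{S.9}$$

For $u_n>0$ we have $1-h_n\le2e^{-2u_n}\le1/\psi_n$. Each type has frequency at least $1/8$, so maxima and averages of nonnegative quantities over units are comparable.

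**Step 1: the reference solution.** Use the common output $F$ as time. By symmetry, $k_1=k_2=k$ and

$$\frac{dv}{dF}=\frac{h_+}{2\langle h_+^2\rangle},\qquad\frac{d\psi_n}{dF}=\frac v{2k}. \tag{S.10}$$

The quantities $h_+$ and $\psi_+$ have the same sign. The cone $\{v>0,\ \psi_+>0\}$ is therefore invariant, and $v,\psi_1,\psi_2$ increase inside it. Three types lie in the cone for all $F>0$, so $\langle h_+^2\rangle>0$. Since $\psi_-$ is conserved, also $\langle h_-^2\rangle>0$. As $\langle h_+h_-\rangle=0$, the matrix $A$ is nonsingular while (S.10) has a solution.

For the remaining type $(1,-\sigma,-\sigma)$, divide $u_n$ and $F$ by $\sigma$, and set $z=\sqrt2\,u_+/\sigma$. The rescaled system extends smoothly to $\sigma=0$, where it reads

$$v'=\frac z{\sqrt2\langle z^2\rangle},\qquad z'=\frac v{\sqrt2\langle v^2\rangle}.$$

The initial values $z_0$ are $\sqrt2,0,0,-\sqrt2$, so $\langle z_0\rangle=0$ and $\langle z_0^2\rangle=1$. The solution is

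$$v=\cosh r+z_0\sinh r,\qquad z=\sinh r+z_0\cosh r,\qquad F/\sigma=\sinh(2r)/\sqrt2 .$$

At $r=1$, both $v$ and $z$ are negative for $z_0=-\sqrt2$. For a sufficiently small fixed $\sigma$, this type therefore enters the negative of the cone. We reverse its signs, so that from then on all four types lie in the cone.

Now $\langle h_+^2\rangle$ increases, so each $v$ increases with bounded derivative. By the Cauchy–Schwarz inequality,

$$\frac{d\langle v^2\rangle}{dF}=\frac F{\langle h_+^2\rangle}\le\frac{\langle v^2\rangle}F .$$

Thus $F^2\le\langle v^2\rangle\le KF$, and the solution ends at a finite value $F=y_*$. Each $v$ has a finite positive limit there. The solution can end only if some $\psi_n\to\infty$. This forces $\int dF/k=\infty$, so every $\psi_n\to\infty$ and every $h_n\to1$.

**Step 2: saturation.** Choose $\underline v,\overline v>0$ so that the four limits lie in $(3\underline v,\overline v-2\underline v)$. Define

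$$S_n=\langle v(1-h_n)\rangle,\qquad U=\{\underline v\le v\le\overline v,\ \ S_1,S_2\le\delta\}.$$

Then $F_n=\langle v\rangle-S_n$ and $F_-=(S_2-S_1)/2$. For small $\delta$, states in $U$ satisfy

$$h_n\ge0,\qquad F_+\ge\underline v/2,\qquad cS_n^2\le k_n\le KS_n^2 ,$$

with constants independent of $\delta$. By (F1) and $\varepsilon\le\sqrt\rho$, we can choose $t_1$ so that the actual solution has

$$2\underline v<v<\overline v-\underline v,\qquad S_n<\delta,\qquad|F_-|\le2\sqrt\rho\qquad\text{at }t_1 .$$

In $U$, write $R=(R_+/F_+)F+e$. Then $e_+=0$ and $\|e\|\le K(\sqrt\rho+|F_-|)$. Using $F=Ha$ and $\|H^\top(A+\rho I)^{-1}\|_2\le1/(2\sqrt\rho)$, we get

$$\max|\dot v|\le K\Bigl(1+\frac{|F_-|}{\sqrt\rho}\Bigr),\qquad\|\rho(A+\rho I)^{-1}R\|\le K(\sqrt\rho+|F_-|). \tag{S.11}$$

Since $\dot F_n=(1+d_n)R_n-[\rho(A+\rho I)^{-1}R]_n$, it follows that

$$|\dot F_-|\le K(\sqrt\rho+|F_-|)+K\sum_n\frac\rho{S_n^2}. \tag{S.12}$$

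We also have

$$\dot S_n=\langle\dot v(1-h_n)\rangle-d_nR_n\le KS_n\max|\dot v|-d_nR_n . \tag{S.13}$$

Let $\kappa\ge3$ and $\tau\le1$ be constants to be chosen. Work on $[t_1,t_1+\tau]$, as long as the state is in $U$ and $|F_-|\le\kappa\sqrt\rho$. Then $\max|\dot v|\le K\kappa$. If $S_n\ge\sqrt\rho$, then $d_n\ge c$. By (F2) and (S.13), when $\kappa\delta$ is small,

$$\dot S_n\le-\mu\qquad\text{whenever }S_n\ge\sqrt\rho, \tag{S.14}$$

for a constant $\mu>0$ independent of $\kappa$ and $\delta$.

Until one of the $S_n$ first reaches $[0,\sqrt\rho]$, (S.14) gives $\int\rho S_n^{-2}\,dt\le\sqrt\rho/\mu$. By (S.12) and Grönwall's inequality, $|F_-|\le K_0\sqrt\rho$ up to that time, with $K_0\ge2$ independent of $\kappa$ and $\delta$. At that time both $S_n$ are at most $(1+2K_0)\sqrt\rho$, and (S.14) keeps them so. Hence $|F_-|\le(K_0+\frac12)\sqrt\rho$ throughout.

Choose $\kappa=K_0+1$. Then choose $\tau$ so that $v$ moves by less than $\underline v$, and finally choose $\delta\le\mu\tau/2$ small enough for the estimates above. Neither working hypothesis can then fail before $t_2=t_1+\tau$.

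On the second half of this interval, $S_n\le\sqrt\rho$ and so $k_n\le K\rho$. By (S.9) and (F2), $\dot\psi_n\ge c/\rho$ there. For a constant $\nu>0$, all units therefore satisfy

$$\psi_n(t_2)\ge2\nu/\rho,\qquad v(t_2)\ge\underline v . \tag{S.15}$$

**Step 3: the plateau.** Work after $t_2$, as long as all units satisfy $\psi_n\ge\nu/\rho$ and $v\ge\underline v/2$. Then $h_+=1+O(\rho)$ and $h_-=O(\rho)$. The output $F_+$ is bounded because $\|R\|$ is nonincreasing, so $v\le K$. Hence

$$|F_-|\le K\rho\le\varepsilon/4,$$

and (F3) applies.

Let $\zeta=(A+\rho I)^{-1}R$ and $\omega_\pm=2\zeta_\pm$. Then $\dot v=\omega_+h_++\omega_-h_-$ and $\langle h_\pm\dot v\rangle+\rho\,\omega_\pm/2=R_\pm$. These two equations read

$$(1+O(\rho))\,\omega_++O(\rho)\,\omega_-=R_+,\qquad O(\rho)\,\omega_++(\rho/2+O(\rho^2))\,\omega_-=R_- .$$

The second gives $\rho|\omega_-|\le K(\varepsilon+\rho|\omega_+|)$. The first then gives $\omega_+=R_++O(\varepsilon)$. Consequently, by (F3) and (S.9),

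$$\dot v=R_++O(\varepsilon)\ge-K\varepsilon,\qquad\dot\psi_n\ge-K\varepsilon/\rho .$$

By (S.15), both working hypotheses persist for a time at least $c/\varepsilon$. Fact (F3) proves part 1 in setting (b), which completes the proof of Theorem 5.1. ∎
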